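\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Deep Nonlinear Networks Have Compressible Training Dynamics\\ over Polynomial Time Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A deep linear network with a low-rank target can be replaced, for the whole of training, by a much smaller network. The known proof relies on a rotational symmetry that nonlinear activations destroy, and perturbation arguments lose a factor exponential in the training time $T$. We prove a compression theorem for smooth nonlinear networks of any depth, with all layers trained and no weight decay. The labels depend on $r$ input directions, and the remaining directions need only satisfy moment conditions. We show that the first layer stays near a fixed $r$-dimensional subspace at every iteration. Moreover, training can be coupled with the training of a network with $r$ inputs so that, with high probability, all shared parameters are \emph{identical} at every iteration. All requirements are polynomial in $T$. The optimizer is minibatch gradient descent with a small Gaussian perturbation and a learning rate for the first-layer bias that is larger by a factor $\wt O(T^3)$. We show that neither ingredient can be removed in general and that the exponent $3$ is optimal. For normalized $\tanh$ networks the result extends to every layer: full training or fine-tuning is reproduced by learned updates whose rank is polynomial in $T$ and polylogarithmic in the width and the input dimension.
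\end{abstract}

\section{Introduction}\label{sec:intro}

Large networks appear to use few of their directions during training \citep{gurari}, and methods such as LoRA \citep{hu} and GaLore \citep{zhao} turn this observation into savings. For deep \emph{linear} networks there is an exact explanation. \citet{yaras} proved that gradient descent (GD) on a deep factorization of a rank-$r$ matrix learns only within fixed subspaces of dimension $2r$. They deduced that a compressed factorization follows the trajectory of the full one, and they asked whether this picture survives nonlinear activations.

There are two obstacles. First, a nonlinear loss can have negative curvature in directions that are useless for the task. Small weights in these directions may then grow exponentially, so the low-dimensional subspace need not be stable. Second, even if the discarded weights stay small, the full and compressed networks receive slightly different gradients, and saddle points amplify the difference. Gr\"onwall's inequality bounds both effects by $e^{O(T)}$, where $T$ is the step size times the number of iterations. From an initialization of scale $\epsilon$, this is informative only for $T\lesssim\log(1/\epsilon)$, which is about the time needed to leave one saddle. Can the training of a nonlinear network be compressed beyond this horizon?

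We show that it can. To first order, the curvature felt by the useless weights is the curvature of the loss in the first-layer \emph{bias}. A noisy bias cannot remain in a region of negative curvature without lowering the loss. If the bias is trained quickly enough, it therefore uses up the negative curvature before the useless weights can respond. These weights then affect the other parameters only at second order. A perturbation much smaller than the weights themselves hides this effect completely, and no error remains to be amplified.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Compressible nonlinear dynamics.} For general smooth architectures and non-Gaussian data, the first layer stays near a fixed subspace, and the trajectory coincides with that of a compressed network (Theorem~\ref{thm:main}). The required bias learning rate has the optimal dependence on $T$ up to logarithms (Proposition~\ref{prop:lower}).
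\item \textbf{Compressed training.} The subspace can be computed from the initial gradient when that gradient has $r$ significant singular values (Proposition~\ref{prop:estimate}). Hidden layers can be trained with updates of polylogarithmic rank (Theorem~\ref{thm:layers}). The main theorem also holds when one training set is reused at every step (Proposition~\ref{prop:batch}).
\end{itemize}

\paragraph{Related Works.}
The closest results concern two-layer networks with a frozen second layer. \citet{xu} bound the change outside a fixed subspace in each GD step, in terms of how far the singular subspaces of the gradient have moved. \citet{mousavi} prove convergence to the task subspace for Gaussian inputs, when weight decay dominates the negative curvature. Neither shows that a compressed network reproduces the trajectory. Appendix~\ref{app:related} discusses further work and the origin of our tools.

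\section{Main Study: Deep Nonlinear Networks}\label{sec:theory}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $C$ and $c$ denote large and small positive absolute constants.

\subsection{Basic Setup}

\paragraph{Data.} Let $(x,y)$ be an example with $x\in\R^d$. Let $[U\ U_\perp]$ be an orthogonal matrix with $U\in\R^{d\times r}$. We call $z=U^\top x$ the \emph{signal} and $\xi=U_\perp^\top x$ the \emph{nuisance}. Fix $K\ge1$.

\begin{assumption}\label{ass:data}
We have $\E[\xi\mid z,y]=0$ and $\E[\xi\xi^\top\mid z,y]=\Sigma$ for a fixed matrix $\Sigma$ with $\varsigma:=\|\Sigma\|_\op\le1$. Moreover, $\E\langle e,x\rangle^4\le K^4$ for every unit vector $e$.
\end{assumption}

Nothing is assumed about the relation between $z$ and $y$. Examples include Gaussian multi-index models, functions of $r$ coordinates on the hypercube, and mixtures of $r$ Gaussian classes with identity covariance.

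\paragraph{Network.} The network begins with an affine layer $h=Wx+b\in\R^m$. All later parameters are collected in $\theta$, and all later computation, including the loss, is collected in a function $\ell$. With $w=(W,b,\theta)\in\R^P$, the objective is
\[
F(w)=\E\,\ell(Wx+b,\theta;y).
\]

\paragraph{Training.} Let $F_t$ be the average loss on a fresh minibatch of $N$ examples. We allow $N=\infty$, meaning $F_t=F$. From a given $w(0)$ we run
\begin{equation}\label{eq:gd}
w(t+1)=w(t)-\eta D\nabla F_t(w(t))+\tau\sqrt{\eta}\,D^{1/2}\zeta_t,\qquad t=0,\dots,n-1.
\end{equation}
The $\zeta_t$ are independent standard Gaussian vectors. The diagonal matrix $D$ equals $\kappa\ge1$ on the coordinates of $b$ and $1$ elsewhere. Thus $b$ has learning rate $\kappa\eta$ and all other parameters have learning rate $\eta$. We assume that $T:=\eta n\ge1$, fix a failure probability $p\in(0,1)$, and put
\[
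E=1+F(w(0))<\infty,\qquad R=8\sqrt{TE/p}.
\]

\begin{assumption}\label{ass:net}
The function $\ell$ is nonnegative and $C^3$ in $(h,\theta)$. Its derivatives of orders one, two and three have operator norm at most $K$ for all $h$, all $y$, and all $\|\theta-\theta(0)\|\le2R$.
\end{assumption}

This is a condition on the architecture; we prove that $\theta$ stays in the ball. It holds for multilayer perceptrons and residual networks with bounded labels and the square or cross-entropy loss, if the activations have three bounded continuous derivatives and the first activation is bounded or followed by normalization. At fixed depth, $K$ is then polynomial in $R$, the widths and the initial norms. Section~\ref{sec:layers} gives a family for which $K$ does not depend on the widths.

\paragraph{Compressed network.} The compressed network has parameters $(\wt W,\wt b,\wt\theta)$ with $\wt W\in\R^{m\times r}$, and its input is $U^\top x$. It starts from $(W(0)U,b(0),\theta(0))$ and is trained by the rule \eqref{eq:gd}. A \emph{coupling} of two runs is a joint realization in which they use the same examples and each run has its correct law. Only the dependence between their Gaussian perturbations is ours to choose.

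\subsection{Main Theorem}

Let $\beta=C_0K^4$, where $C_0\ge2$ is the absolute constant from Lemma~\ref{lem:calc}. Define
\[
\Lambda=\log\frac{20n}{\tau},\qquad
\delta^2=\|W(0)U_\perp\|^2+\frac{\beta Td}{N}+\tau^2Tmd .
\]
The three terms of $\delta^2$ measure what the initialization, the sampling and the perturbation deposit outside the subspace.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:net} hold. Suppose that $0<\tau\le1$, $\eta\kappa\le1/\beta$, and
\begin{equation}\label{eq:cond}
\kappa\ge C\varsigma^4\beta^2E\,T^3\Lambda^4/p^4,\qquad
\beta^2\kappa T^2(\delta^2+\tau^2P)\le cp .
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With probability at least $1-p$, we have $\|W(t)U_\perp\|\le6\delta/\sqrt p$ for all $t\le n$.
\item Suppose also that
\begin{equation}\label{eq:mask}
\tau\ge C\beta n\,\delta^2/p^2 .
\end{equation}
Then the full and compressed runs can be coupled so that, with probability at least $1-p$, for all $t\le n$,
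\begin{equation}\label{eq:decomp}
W(t)=\begin{bmatrix}\wt W(t)&B(t)\end{bmatrix}\begin{bmatrix}U&U_\perp\end{bmatrix}^\top,\quad
\|B(t)\|\le\frac{6\delta}{\sqrt p},\quad b(t)=\wt b(t),\quad\theta(t)=\wt\theta(t).
\end{equation}
\end{enumerate}
\end{theorem}

We comment on the hypotheses and consequences.

\begin{itemize}[leftmargin=*]
\item \textbf{All requirements are polynomial.} Take $\tau=(\beta ETP/p)^{-a}$ for a large absolute constant $a$. Take $\|W(0)U_\perp\|\le\tau$, $N\ge\tau^{-2}$, $\kappa$ a large constant multiple of $\beta^2ET^3\log^4(1/\tau)/p^4$, and $n=\lceil\beta\kappa T\rceil$. Then $\delta^2\le3\beta TP\tau^2$, and all conditions hold. Part (a) needs much less data: a total of $nN=d\cdot\mathrm{poly}(K,E,T,1/p,\log P)$ examples is enough.

\item \textbf{Low-rank bias.} By (a), every iterate $W(t)$ is within $6\delta/\sqrt p$ of a matrix of rank at most $r$ with a fixed row space. We assume neither convergence nor a benign landscape, and the weights may move far from their initial values.

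\item \textbf{Equivalent trajectories.} By (b), the laws of the whole trajectories of $(WU,b,\theta)$ and $(\wt W,\wt b,\wt\theta)$ are within total variation distance $p$. Thus the two networks pass the same saddles and select the same solutions with almost the same probabilities. On the event \eqref{eq:decomp}, their risks differ by at most $18\beta\delta^2/p$ at every iteration.

\item \textbf{The role of the bias.} When $\varsigma=1$, the factor $T^3$ in \eqref{eq:cond} cannot be replaced by a smaller power; see Appendix~\ref{app:ablate}. Equal learning rates, $\kappa=1$, are allowed when $\varsigma\le cp(\beta^2ET^3)^{-1/4}/\Lambda$. This restricts the nuisance variance in each direction only. The total nuisance energy may still far exceed that of the signal.
\end{itemize}

\paragraph{A sketch of analysis.} Write $B=WU_\perp$, and let $v$ denote the other parameters. The complete proof is in Appendix~\ref{app:main}.

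\begin{proof}[Proof sketch]
Assumption~\ref{ass:data} gives
\[
\nabla_BF=(\nabla_b^2F)\,B\Sigma+O(\|B\|^2),\qquad \nabla_vF(v,B)=\nabla_vF(v,0)+O(\|B\|^2).
\]
For a linear network with square loss, $\nabla_b^2F\succeq0$ and $B$ cannot grow. In general we must bound the accumulated negative curvature. On the clock of the bias, training lasts $S=\kappa T$. Up to logarithms, curvature below $-\gamma$ makes the iterates move a distance $\gamma$ within time $1/\gamma$, which costs $\gamma^3$ of loss. Such curvature is therefore present for a total time of at most $\min\{S,\gamma^{-4}\}$. Integrating over $\gamma$ gives $S^{3/4}$. Since $B$ moves $\kappa$ times more slowly than $b$, its growth exponent is $\varsigma S^{3/4}/\kappa=\varsigma(T^3/\kappa)^{1/4}$. This gives (a).

For (b), suppose that the two runs agree at time $t$. Their next states are Gaussian, with the same covariance and with means that differ at order $\delta^2$. They can be made equal except with probability $O(\delta^2/\tau)$, and these probabilities simply add over $t$.
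\end{proof}

\subsection{Compression of the Overparameterized Network}

\paragraph{Constructing the subspace.} The full network never uses $U$, but the compressed network does. As in the linear case, we can estimate it from the initial gradient. Let $G$ be the gradient in $W$ at $w(0)$ on one extra minibatch, and let $\wh U$ contain its top $r$ right singular vectors. The singular value decomposition and Lemma~\ref{lem:calc} give
\begin{equation}\label{eq:pilot}
\|U_\perp^\top\wh U\|\le\frac{\|GU_\perp\|}{\sigma_r(G)},\qquad \E\|GU_\perp\|\le2\beta\delta .
\end{equation}
The estimate is accurate when $\sigma_r(G)$ is not too small, which can be checked before training. Otherwise any other estimator may be used. The estimation error also acts only at second order.

\begin{proposition}\label{prop:estimate}
Fix $\wh U\in\R^{d\times r}$ with orthonormal columns before training, and put
\[
\wh\delta=\delta+(R+\|W(0)\|)\,\|U_\perp^\top\wh U\|.
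\]
Assume the hypotheses of Theorem~\ref{thm:main}, with $\wh\delta$ in place of $\delta$ in \eqref{eq:mask}. Build the compressed network from $\wh U$ instead of $U$. Then there is a coupling under which, with probability at least $1-p$, for all $t\le n$,
\[
\|W(t)-\wt W(t)\wh U^\top\|\le6\wh\delta/\sqrt p,\qquad b(t)=\wt b(t),\qquad\theta(t)=\wt\theta(t).
\]
\end{proposition}

\paragraph{Complexity.} The compressed first layer has $mr$ trainable weights instead of $md$. Including the projection, it costs $O((m+d)r)$ operations per example instead of $O(md)$.

\section{Application I: Low-Rank Training \& Fine-tuning of Every Layer}\label{sec:layers}

Theorem~\ref{thm:main} reduces training to a network whose hidden features are functions of $r$ variables. If these functions are analytic, the hidden layers can be compressed too. Let $\mathsf N(a)=a/\sqrt{1+a^\top a}$ be a normalization layer, and consider
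\begin{equation}\label{eq:mlp}
a_1=\mathsf N(\tanh(W_1x+b)),\qquad a_l=\tanh(W_la_{l-1})\ \ (1<l<L),\qquad \ell=\tfrac12\|W_La_{L-1}-y\|^2 .
\end{equation}
Here $W=W_1$, $\theta=(W_2,\dots,W_L)$, and the widths are arbitrary. The \emph{rank-$k$ run} is the compressed run in which the gradient of each of $W_2,\dots,W_L$ is replaced, at every step, by its best rank-$k$ approximation.

\begin{theorem}\label{thm:layers}
Let Assumption~\ref{ass:data} hold with a constant $K_0\ge1$. Suppose that $\|z\|,\|y\|\le K_0$ and $\|W_l(0)\|_\op\le K_0$ for all $l$. There is $Q=(2K_0T/p)^{C(L,r)}$ with the following properties. Both assumptions hold with some $K\le Q$, and $E\le Q$. Under the conditions of Theorem~\ref{thm:main}(b), its conclusion holds for the rank-$k$ run with $k=\lceil Q\Lambda^r\rceil$. On that event, for all $l\ge2$ and $t\le n$, the weights of the full network satisfy
\begin{equation}\label{eq:lora}
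W_l(t)=W_l(0)+U_l\,C_l(t)\,V_l^\top+Z_l(t).
\end{equation}
Here $U_l$ and $V_l$ have at most $nk$ columns and do not depend on $t$. The process $Z_l$ is a Gaussian random walk, independent of the data, with $\E\max_t\|Z_l(t)\|^2\le4\tau^2TP$.
\end{theorem}

\paragraph{Size of the learned updates.} With the parameters chosen after Theorem~\ref{thm:main}, we have $nk\le\mathrm{poly}(K_0T/p)\cdot\log^{r+4}(2P)$ at fixed $L$ and $r$. Both $B(t)$ and $Z_l(t)$ are polynomially small in $P$. The subspaces $U_l,V_l$ are produced by the rank-$k$ run itself.

\paragraph{Fine-tuning.} The theorem places no smallness condition on $W_1(0)U$ or on the later layers. It therefore applies to a pretrained network whose first layer nearly ignores the nuisance. In that case \eqref{eq:lora} says that full fine-tuning produces a low-rank adaptation of every pretrained hidden matrix, and that low-rank gradient steps find the same adaptation.

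\section{Application II: Full-Batch Training}\label{sec:batch}

The linear theory concerns GD on fixed data. Reusing data makes the iterates depend on the sample, but a further coupling removes this dependence.

\begin{proposition}\label{prop:batch}
Suppose that the hypotheses of Theorem~\ref{thm:main}(b) hold for $N=\infty$, and define $\delta$ accordingly. Train both networks by \eqref{eq:gd}, using at every step the same set of $N_0\ge d\,(2\beta n/(p\tau))^2$ independent examples. Then there is a coupling under which \eqref{eq:decomp} holds for all $t\le n$ with probability at least $1-2p$.
\end{proposition}

\section{Conclusion \& Future Directions}

We have shown that low-dimensional structure in the data makes the whole training trajectory of a deep nonlinear network compressible, with no loss exponential in the training time. The results compare two training runs and do not assert that either one learns the target. Three limitations remain.

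\paragraph{Nonsmooth activations.} Our bounds are polynomial in $K$, so Theorem~\ref{thm:main} allows ReLU smoothed at an inverse polynomial scale. It does not cover exact ReLU, or the bias-free ReLU factorization suggested by \citet{yaras}.

\paragraph{Sample size.} Confinement to the subspace needs a number of examples nearly linear in $d$. Exact coupling needs more, since \eqref{eq:mask} forces $N\gtrsim md^2$. We do not know whether a weaker form of equivalence holds in between.

\paragraph{Cost of hidden layers.} Theorem~\ref{thm:layers} reduces the number of learned parameters. As in LoRA, the forward pass still uses a dense data-independent matrix, here $W_l(0)+Z_l(t)$. Structured perturbations might reduce this cost too.

{\small
\begin{thebibliography}{99}
\bibitem[Abbe et~al.(2022)]{abbe} E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}, 2022.
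\bibitem[Ben~Arous et~al.(2022)]{benarous} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. \emph{NeurIPS}, 2022.
\bibitem[Beneventano et~al.(2024)]{beneventano} P.~Beneventano, A.~Pinto, and T.~Poggio. How neural networks learn the support is an implicit regularization effect of SGD. arXiv:2406.11110, 2024.
\bibitem[Bietti et~al.(2023)]{bietti} A.~Bietti, J.~Bruna, and L.~Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
\bibitem[Cook and Weisberg(1991)]{cook} R.~D. Cook and S.~Weisberg. Comment on ``Sliced inverse regression for dimension reduction''. \emph{JASA}, 86, 1991.
\bibitem[Dalalyan(2017)]{dalalyan} A.~Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{JRSS B}, 79, 2017.
\bibitem[Gur-Ari et~al.(2018)]{gurari} G.~Gur-Ari, D.~A. Roberts, and E.~Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754, 2018.
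\bibitem[Hajjar and Chizat(2023)]{hajjar} K.~Hajjar and L.~Chizat. On the symmetries in the dynamics of wide two-layer neural networks. \emph{Electronic Research Archive}, 31, 2023.
\bibitem[Hu et~al.(2022)]{hu} E.~Hu et~al. LoRA: low-rank adaptation of large language models. \emph{ICLR}, 2022.
\bibitem[Jin et~al.(2021)]{jin} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{JACM}, 68, 2021.
\bibitem[Kwon et~al.(2023)]{kwon} S.~M. Kwon, Z.~Zhang, D.~Song, L.~Balzano, and Q.~Qu. Efficient compression of overparameterized deep models through low-dimensional learning dynamics. arXiv:2311.05061, 2023.
\bibitem[Li(1991)]{li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{JASA}, 86, 1991.
\bibitem[Li and Ruan(2025)]{liruan} Y.~Li and F.~Ruan. Gradient flow in the kernel learning problem. arXiv:2506.08550, 2025.
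\bibitem[Mousavi-Hosseini et~al.(2023)]{mousavi} A.~Mousavi-Hosseini, S.~Park, M.~Girotti, I.~Mitliagkas, and M.~A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. \emph{ICLR}, 2023.
\bibitem[Raginsky et~al.(2017)]{raginsky} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem[Ruan et~al.(2025)]{ruan} F.~Ruan, K.~Liu, and M.~I. Jordan. A compositional kernel model for feature learning. arXiv:2509.14158, 2025.
\bibitem[Trefethen(2013)]{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[Udell and Townsend(2019)]{udell} M.~Udell and A.~Townsend. Why are big data matrices approximately low rank? \emph{SIAM J. Math. Data Sci.}, 1, 2019.
\bibitem[Xu et~al.(2026)]{xu} A.~S. Xu, C.~Yaras, M.~Asato, Q.~Qu, and L.~Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208, 2026.
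\bibitem[Yaras et~al.(2024)]{yaras} C.~Yaras, P.~Wang, L.~Balzano, and Q.~Qu. Compressible dynamics in deep overparameterized low-rank learning \& adaptation. arXiv:2406.04112, 2024.
\bibitem[Zhao et~al.(2024)]{zhao} J.~Zhao et~al. GaLore: memory-efficient LLM training by gradient low-rank projection. \emph{ICML}, 2024.
\end{thebibliography}}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Low-dimensional dynamics.} Compression of deep linear networks is developed by \citet{yaras} and \citet{kwon}. The former also use unequal learning rates, for the different purpose of correcting the subspace slowly. \citet{xu} assume a small output dimension rather than a low-dimensional signal, so their setting and ours are not nested. \citet{beneventano} prove shrinkage of irrelevant weights in linear and diagonal networks. Dimension-free descriptions of nonlinear training are known at infinite width \citep{abbe,hajjar} and, through summary statistics, on bounded time intervals \citep{benarous}.

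\paragraph{Two time scales.} \citet{bietti}, \citet{liruan} and \citet{ruan} study models in which the whole outer function is optimized exactly for each value of an inner linear map. The last two show that Gaussian noise variables are then suppressed. We accelerate only one bias vector, by a finite factor, and its optimization problem remains nonconvex.

\paragraph{Tools.} Assumption~\ref{ass:data} is a form of the moment conditions of sufficient dimension reduction \citep{li,cook}. For Gaussian inputs and two layers, an exact version of the first estimate in Lemma~\ref{lem:calc}(iii) is due to \citet{mousavi}. The two-run argument in Lemma~\ref{lem:curv}, and the conversion of movement into loss decrease, follow \citet{jin}. Comparing noisy dynamics through their laws is standard for Langevin algorithms \citep{dalalyan,raginsky}. The approximate low rank of analytic latent variable models is also well known; see \citet{udell}.

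\section{Ablating the Training Scheme}\label{app:ablate}

\begin{proposition}\label{prop:lower}
Let $T\ge1$, $\eta\kappa\le1$ and $\epsilon\in(0,1)$. In each case below there is an instance of Assumptions~\ref{ass:data} and~\ref{ass:net} with $d=2$, $r=1$, $m\le3$, $\varsigma=1$, $N=\infty$, $K,E\le C$ and $\|W(0)U_\perp\|=\epsilon$ for which the stated bound holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\tau=0$, then $\max_{t\le n}\|W(t)U_\perp\|\ge\min\{\epsilon e^{T/4},1\}$, whatever the value of $\kappa$.
\item If $\kappa\ge C$ and $0<\tau\le c\epsilon/n^2$, then with probability at least $0.99$,
\[
\max_{t\le n}\|W(t)U_\perp\|\ge c\min\Big\{\epsilon\exp\big(\tfrac14(T^3/\kappa)^{1/4}\big),\ (\kappa T)^{-1/4}\Big\}.
\]
\end{enumerate}
\end{proposition}

In (b) we have $\delta\le2\epsilon$. Take $\kappa=T^{3-a}$ with $0<a<3$, take $n=\lceil\beta\kappa T\rceil$, and let $\epsilon$ and $\tau$ be sufficiently small inverse powers of $T$. Then every hypothesis of Theorem~\ref{thm:main}(a) holds except the lower bound on $\kappa$, and $\Lambda=O(\log T)$. Yet the conclusion fails for large $T$. The proof is in Appendix~\ref{app:lower}.

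\section{Proofs}\label{app:proofs}

Write $A=WU$, $B=WU_\perp$, $v=(A,b,\theta)$ and $w=(v,B)$. This is an orthogonal change of coordinates, so it preserves the form of \eqref{eq:gd}. The compressed run uses the gradient $\nabla_vF_t(v,0)$. Put $H(w)=\nabla_b^2F(w)$ and $\omega=\sqrt{d/N}\le\delta$. We write $\E_t$ for expectation given the history before the $t$-th minibatch is drawn.

We first make the bounds on $\ell$ global. Take a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Replace the argument $\theta$ of $\ell$ by
\[
\theta(0)+\psi\big(\|\theta-\theta(0)\|^2/R^2\big)\,(\theta-\theta(0)).
\]
The new function is nonnegative, and its first three derivatives are bounded by $CK$ everywhere, since $R\ge1$. Each event established below includes $\|\theta(t)-\theta(0)\|\le R$ for all $t\le n$. On it, the original and modified runs with the same randomness coincide. We may therefore work with the modified function.

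\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:calc}
For a sufficiently large absolute constant $C_0$, the following hold for all $w=(v,B)$ and $w'$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The first three derivatives of $F$ have operator norm at most $\beta$.
\item The error $e_t=\nabla F_t-\nabla F$ satisfies $\E\|e_t(w)\|^2\le\beta^2\omega^2$ and $\E\|e_t(w)-e_t(w')\|^2\le\beta^2\omega^2\|w-w'\|^2$.
\item $\|\nabla_BF(w)-H(w)B\Sigma\|\le\beta\|B\|^2$ and $\|\nabla_vF(v,B)-\nabla_vF(v,0)\|\le\beta\|B\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the random linear map $w\mapsto(Wx+b,\theta)$. Minkowski's inequality, applied to the sum over rows, gives $(\E\|Vx\|^4)^{1/4}\le K\|V\|$ for every matrix $V$. Hence
\[
(\E\|Jw\|^4)^{1/4}\le2K\|w\|,\qquad(\E\|J\|_\op^4)^{1/4}\le2K\sqrt d .
\]
By H\"older's inequality, the $j$-th derivative of $F$ has norm at most $CK(2K)^j$ for $j\le3$. This proves (i). The gradient on one example is $J^\top\nabla\ell(Jw;y)$. Its norm is at most $CK\|J\|_\op$, and it changes by at most $CK\|J\|_\op\|J(w-w')\|$ between $w$ and $w'$. Averaging $N$ independent examples proves (ii).

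At $B=0$, the derivatives of $\ell$ are functions of $(z,y)$. Assumption~\ref{ass:data} therefore gives, for all $v$ and $V$,
\[
\nabla_BF(v,0)=\E[\nabla_h\ell\;\xi^\top]=0,\qquad
\nabla^2_{BB}F(v,0)[V]=\E[\nabla_h^2\ell\;V\xi\xi^\top]=H(v,0)V\Sigma .
\]
The first identity implies $\nabla^2_{vB}F(v,0)=0$. Now (iii) follows from Taylor's theorem and $\|H(w)-H(v,0)\|_\op\le CK^4\|B\|$.
\end{proof}

We next pass to the clock of the bias. Put $\alpha=\eta\kappa$, $S=\alpha n=\kappa T$, $u=(D/\kappa)^{-1/2}w$, and $\Phi(u)=F(w)$. Define $\Phi_t$ from $F_t$ in the same way. Then \eqref{eq:gd} becomes
\begin{equation}\label{eq:fast}
u_{t+1}=u_t-\alpha\nabla\Phi_t(u_t)+\tau\sqrt\alpha\,\zeta_t .
\end{equation}
Since $D/\kappa\preceq I$, parts (i) and (ii) of Lemma~\ref{lem:calc} also hold for $\Phi$. The bias is not rescaled, so $H$ is a principal submatrix of $\nabla^2\Phi$. Thus
\[
H(w(t))\succeq-\gamma_tI,\qquad\text{where }\gamma_t:=\max\{0,-\lambda_{\min}(\nabla^2\Phi(u_t))\}\le\beta .
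\]
Let $\nu^2=\beta\omega^2+\tau^2P$. By \eqref{eq:cond}, we have $\beta S\nu^2\le c$. The centered part of a step of \eqref{eq:fast} has conditional second moment at most $\alpha\nu^2$. Smoothness and $\alpha\beta\le1$ give
\[
\E_t\Phi(u_{t+1})\le\Phi(u_t)-\tfrac\alpha2\|\nabla\Phi(u_t)\|^2+\tfrac12\alpha\beta\nu^2 .
\]
Continuing the run beyond time $n$ and using $\Phi\ge0$, we obtain
\begin{equation}\label{eq:energy}
\E\sum_{t<5n}\alpha\|\nabla\Phi(u_t)\|^2\le2F(w(0))+5\beta S\nu^2\le2E .
\end{equation}

\begin{lemma}\label{lem:curv}
We have $\E\sum_{t<n}\alpha\gamma_t\le C\Lambda(\beta^2E)^{1/4}S^{3/4}$.
\end{lemma}

\begin{proof}
Put $\bar\gamma=\Lambda(\beta^2E/S)^{1/4}$. The claim is that the expectation is at most $C\bar\gamma S$, which is clear if $\bar\gamma>\beta$. Otherwise fix $\gamma\in[\bar\gamma,\beta]$ and set
\[
j=1+\Big\lceil\frac{2\Lambda}{\alpha\gamma}\Big\rceil,\qquad s=\alpha j,\qquad\varrho=\frac1{100\beta s}.
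\]
Then $2\Lambda/\gamma\le s\le4\Lambda/\gamma\le4(S/\beta^2)^{1/4}$. In particular, $j\le4n$ and $\varrho\le1/200$. Since $\beta S\nu^2\le c$, we also have
\begin{equation}\label{eq:small}
\omega\le\varrho,\qquad 4s\nu^2/\varrho^2\le0.1 .
\end{equation}

\emph{Step 1: leaving a ball.} Start \eqref{eq:fast} at any point $u_0$ where $\mathcal H=\nabla^2\Phi(u_0)$ has smallest eigenvalue $-\gamma_*\le-\gamma$. Let $e$ be a corresponding unit eigenvector, and let $\mathcal B$ be the ball of radius $\varrho$ about $u_0$. Define a second run $u'_t$ with the same start, minibatches and perturbations, except that $\zeta_0$ is replaced by $\zeta_0+e/10$. The laws of the two runs are within total variation distance $0.05$.

The difference $\Delta_t=u'_t-u_t$ satisfies $\Delta_1=\tau\sqrt\alpha\,e/10$. For $t\ge1$, as long as both runs have stayed in $\mathcal B$, Lemma~\ref{lem:calc} gives
\[
\|\Delta_{t+1}-(I-\alpha\mathcal H)\Delta_t\|\le\alpha\varepsilon_t\|\Delta_t\|
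\]
for random variables $\varepsilon_t\ge0$ with $\E_t\varepsilon_t\le\beta(\varrho+\omega)\le2\beta\varrho$. Set $\varepsilon_t=0$ after either run exits. By Markov's inequality, $\alpha\sum_{1\le t<j}\varepsilon_t\le1/3$ with probability at least $0.94$.

Suppose that this holds and that both runs stay in $\mathcal B$ through time $j$. Let $\rho=1+\alpha\gamma_*=\|I-\alpha\mathcal H\|_\op$ and $\bar\Delta_t=\Delta_t/(\rho^{t-1}\|\Delta_1\|)$. The matrix $(I-\alpha\mathcal H)/\rho$ has norm one and fixes $e$, so
\[
1+\|\bar\Delta_{t+1}-e\|\le(1+\alpha\varepsilon_t)\,(1+\|\bar\Delta_t-e\|).
\]
Hence $\|\bar\Delta_j-e\|\le\exp(1/3)-1\le1/2$. Since $\rho^{j-1}\ge\exp(\alpha\gamma(j-1)/2)\ge\exp(\Lambda)$, we get $\|\Delta_j\|\ge n\sqrt\alpha\ge1>2\varrho$. This is a contradiction. Thus one of the runs exits by time $j$ with probability at least $0.94$. By the total variation bound, the first run does so with probability at least $0.44$.

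\emph{Step 2: the cost of leaving.} By Kolmogorov's inequality and \eqref{eq:small}, the martingale part of $u_t-u_0$ has norm at most $\varrho/2$ for all $t\le j$ with probability at least $0.9$. So $\sum_{t<j}\alpha\|\nabla\Phi(u_t)\|\ge\varrho/2$ with probability at least $1/3$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cost}
\E\sum_{t<j}\alpha\|\nabla\Phi(u_t)\|^2\ge\frac{\varrho^2}{12s}\ge\frac{1}{C\beta^2s^3}.
\end{equation}

\emph{Step 3: counting.} Return to the actual run. Cover the set $\{t<n:\gamma_t\ge\gamma\}$ by disjoint blocks of $j$ steps, starting each block at the first uncovered element. The starting times are stopping times, and all blocks end by time $5n$. By the strong Markov property, \eqref{eq:cost} applies to each block. So \eqref{eq:energy} bounds the expected number of blocks by $C\beta^2s^3E$. Therefore
\[
\E\big[\alpha\,\#\{t<n:\gamma_t\ge\gamma\}\big]\le C\beta^2Es^4\le CS\,(\bar\gamma/\gamma)^4 .
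\]
Integrate this over $\gamma\in[\bar\gamma,\beta]$, and use the bound $S$ for $\gamma<\bar\gamma$. The result is at most $C\bar\gamma S$.
\end{proof}

Let $\mathcal G_t$ be the event that $\|B(t)\|\le6\delta/\sqrt p$ and $\|(W(t),\theta(t))-(W(0),\theta(0))\|\le R$.

\begin{lemma}\label{lem:confine}
With probability at least $1-p/2$, the event $\mathcal G_t$ holds for all $t\le n$.
\end{lemma}

\begin{proof}
We have $\eta\|\nabla_{(W,\theta)}F\|^2\le\alpha\|\nabla\Phi\|^2$. Apply Cauchy--Schwarz and \eqref{eq:energy} to the drift of $(W,\theta)$, and Doob's inequality to its martingale part. This gives
\[
\E\max_{t\le n}\|(W(t),\theta(t))-(W(0),\theta(0))\|^2\le4TE+8T\nu^2\le5TE .
\]
Hence the bound by $R$ fails with probability at most $p/10$.

By Lemma~\ref{lem:curv} and \eqref{eq:cond},
\[
\E\sum_{t<n}\eta\varsigma\gamma_t\le C\varsigma\Lambda(\beta^2ET^3/\kappa)^{1/4}\le p/40 .
\]
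So $\sum_{t<n}\eta\varsigma\gamma_t\le1/4$, except with probability $p/10$.

Let $t_*$ be the first time at which $\|B(t)\|>1/(4\beta T)$. The map $B\mapsto B-\eta H(w(t))B\Sigma$ is self-adjoint, with spectrum in $[0,1+\eta\varsigma\gamma_t]$. Put $\lambda_t=1+\eta\varsigma\gamma_t+1/(4n)$ and $\delta_1^2=\delta^2-\|B(0)\|^2$. For $t<t_*$, Lemma~\ref{lem:calc} gives
\[
\E_t\|B(t+1)\|^2\le\lambda_t^2\|B(t)\|^2+\eta^2\beta^2\omega^2+\eta\tau^2md\le\lambda_t^2\|B(t)\|^2+\delta_1^2/n .
\]
Therefore
\[
X_t=\|B(t)\|^2\prod_{i<t}\lambda_i^{-2}+(1-t/n)\,\delta_1^2,
\]
stopped at $\min\{t_*,n\}$, is a nonnegative supermartingale with $X_0=\delta^2$. By the maximal inequality it stays below $10\delta^2/p$, except with probability $p/10$.

Outside the three exceptional events, $\prod_{i<n}\lambda_i^2\le\exp(1)$. Thus $\|B(t)\|^2\le36\delta^2/p$ for all $t\le\min\{t_*,n\}$. By \eqref{eq:cond}, this bound is less than $(4\beta T)^{-2}$, so $t_*>n$.
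\end{proof}

The next lemma allows an additional gradient error, for use in the applications.

\begin{lemma}\label{lem:couple}
Let $g_t(v)$ be a measurable function of $v$ and the $t$-th minibatch. Suppose that $\E\|g_t(v)-\nabla_vF_t(v,0)\|\le\mu$ whenever $\|(A,\theta)-(A(0),\theta(0))\|\le R$. Let $\wt v$ follow \eqref{eq:gd} with $g_t$ in place of the gradient, from $\wt v(0)=v(0)$. There is a coupling under which $\mathcal G_t$ holds and $\wt v(t)=v(t)$ for all $t\le n$, except with probability
\[
\frac p2+\frac n\tau\Big(\frac{42\beta\delta^2}{p}+\mu\Big).
\]
\end{lemma}

\begin{proof}
We build the coupling one step at a time. Suppose that the runs have agreed up to time $t$, and draw the common minibatch. Conditionally, $v(t+1)$ and $\wt v(t+1)$ are Gaussian with covariance $\tau^2\eta D$. Their means differ by $\eta D\chi_t$, where
\[
\chi_t=\nabla_vF_t(v(t),B(t))-g_t(v(t)).
\]
Their total variation distance is at most $\sqrt{\eta\kappa}\,\|\chi_t\|/\tau\le\|\chi_t\|/\tau$. Draw them from a maximal coupling, and draw the perturbation of $B$ independently. After a disagreement, use independent perturbations. Each run's perturbation is standard Gaussian given the history and the minibatch, so each run has its correct law.

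On $\mathcal G_t$, Lemma~\ref{lem:calc} gives
\[
\E_t\|\chi_t\|\le\beta\|B(t)\|^2+\beta\omega\|B(t)\|+\mu\le42\beta\delta^2/p+\mu .
\]
Dividing by $\tau$ bounds the probability that $\mathcal G_t$ holds and the first disagreement occurs at time $t+1$. Sum over $t$ and apply Lemma~\ref{lem:confine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is contained in Lemma~\ref{lem:confine}. For (b), apply Lemma~\ref{lem:couple} with $g_t(v)=\nabla_vF_t(v,0)$ and $\mu=0$. By \eqref{eq:mask}, the failure probability is at most $3p/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:estimate}}

\begin{proof}
Write $\wh U=U\Gamma+U_\perp\Xi$, $\phi=\|\Xi\|$ and $R_1=R+\|W(0)\|$. The hypotheses imply $\wh\delta\le1$. By the polar decomposition, we may choose the basis $U$ of the signal subspace so that $\Gamma$ is symmetric and positive semidefinite. Since $\Gamma^2=I-\Xi^\top\Xi$, we have $\|I-\Gamma\|_\op\le\phi^2$ and $\|U-\wh U\|_\op\le2\phi$.

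At $v=(A,b,\theta)$, the network built from $\wh U$ is the full network at $w'=(v',A\Xi^\top)$, where $v'=(A\Gamma,b,\theta)$. Its gradient is
\[
g_t(v)=\big(\nabla_AF_t(w')\,\Gamma+\nabla_BF_t(w')\,\Xi,\ \nabla_bF_t(w'),\ \nabla_\theta F_t(w')\big).
\]
Let $\|A\|\le R_1$. Then $\|v'-v\|\le R_1\phi^2$ and $\|A\Xi^\top\|\le R_1\phi$. Lemma~\ref{lem:calc} and $\nabla_BF(v',0)=0$ give
\begin{gather*}
\E\|\nabla_vF_t(w')-\nabla_vF_t(v,0)\|\le\beta(R_1^2\phi^2+\omega R_1\phi+2R_1\phi^2),\\
\E\|\nabla_AF_t(w')(\Gamma-I)\|\le2\beta\phi^2,\qquad
\E\|\nabla_BF_t(w')\,\Xi\|\le\beta(R_1\phi+\omega)\phi .
\end{gather*}
So the gradient hypothesis of Lemma~\ref{lem:couple} holds with $\mu=C\beta\wh\delta^2$.

The initial points differ, in the $A$ block only, by at most $\|W(0)\|\phi^2+\|B(0)\|\phi\le2\wh\delta^2$. Use a maximal coupling at the first step as well. The mismatch adds at most $2\wh\delta^2(\eta^{-1/2}+2\beta)/\tau$ to its failure probability. Since $\eta\ge1/n$, the total failure probability is at most $p/2+C\beta n\wh\delta^2/(p\tau)\le p$.

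On the good event, $\wt W(t)=A(t)$ for $t\ge1$, so $\|W(t)-\wt W(t)\wh U^\top\|\le\|B(t)\|+2R_1\phi$. At $t=0$, we have $\|W(0)(I-\wh U\wh U^\top)\|\le\|B(0)\|+2R_1\phi$. Both bounds are at most $6\wh\delta/\sqrt p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:layers}}

\begin{proof}
The exponent in $Q$ may increase from line to line. The maps $\mathsf N$ and entrywise $\tanh$ have their first three derivatives bounded by absolute constants in Euclidean operator norm, in every dimension. Also $\|a_1\|\le1$ and $\|\tanh u\|\le\|u\|$. Hence $E\le Q$ and $R\le Q$. If $\|\theta-\theta(0)\|\le2R$, then $\|W_l\|_\op\le K_0+2R$ for $l\ge2$. The map $(W,a)\mapsto Wa$ is bilinear of norm one, so the chain rule gives Assumption~\ref{ass:net} with $K\le Q$.

Fix $v$ as in Lemma~\ref{lem:couple}. For $l\ge2$, backpropagation writes $\nabla_{W_l}F_t(v,0)$ as an average of matrices $q_l(z,y)\,a_{l-1}(z)^\top$ with $\|q_l\|\le Q$. We claim that $a_{l-1}(z)$ is holomorphic, with norm at most $Q$, within complex distance $1/Q$ of $\R^r$.

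On the strip $|\mathrm{Im}\,u|\le1$, the function $\tanh$ is holomorphic and $|\tanh'|\le4$. For a real vector $a$ and a complex vector $\Delta$ with $\|\Delta\|\le1/4$,
\[
|2a^\top\Delta+\Delta^\top\Delta|\le\tfrac12(1+\|a\|^2).
\]
So $\mathsf N(a+\Delta)$ is holomorphic in $\Delta$ and bounded by an absolute constant. By Cauchy's estimate, it is $C$-Lipschitz on $\|\Delta\|\le1/8$. Since $\|A\|_\op\le K_0+R$, the claim follows by induction over the layers.

We use the following classical bound \citep[Theorem~8.1]{trefethen}. If a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$, then its $i$-th Chebyshev coefficient is at most $2M\rho^{-i}$ in absolute value. Rescale $[-K_0,K_0]^r$ to $[-1,1]^r$, and apply this in each variable to $\langle e,a_{l-1}(z)\rangle$ for unit vectors $e$. The vector coefficient of degree $(i_1,\dots,i_r)$ then has norm at most $Q(1+1/Q)^{-(i_1+\dots+i_r)}$. Keeping only the terms with all degrees below $J$ gives uniform error at most $Q\exp(-J/Q)$.

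The truncated series takes values in the span of $J^r$ vectors. Hence $\nabla_{W_l}F_t(v,0)$ is within $Q\exp(-J/Q)$ of a matrix of rank at most $J^r$. Choose $J$ so that this error is at most $p\tau/(4nL)$. After enlarging $Q$, this is possible with $J^r\le k$. Lemma~\ref{lem:couple} then applies to the rank-$k$ run with $\mu=p\tau/(4n)$, and its failure probability is at most $p$.

Finally, let $Z_l$ be the accumulated perturbation of layer $l$ in the rank-$k$ run. Let $U_l$ and $V_l$ be orthonormal bases for the sums of the column spaces and of the row spaces of its $n$ truncated gradients. This gives \eqref{eq:lora}. The bound on $Z_l$ is Doob's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:batch}}

\begin{proof}
Let $\wh F$ be the empirical risk, and let $w^\infty$ be the full run with $N=\infty$. Given the training set, couple the empirical run with $w^\infty$ step by step, as in Lemma~\ref{lem:couple}. The conditional law of $w^\infty$ does not depend on the training set, so the two are independent. By Lemma~\ref{lem:calc}(ii), the probability of a disagreement is at most
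\[
\frac1\tau\sum_{t<n}\E\big\|\nabla\wh F(w^\infty(t))-\nabla F(w^\infty(t))\big\|\le\frac{n\beta}{\tau}\sqrt{\frac d{N_0}}\le\frac p2 .
\]
The same bound holds for the empirical and population runs of the compressed network. Theorem~\ref{thm:main} couples the two population runs with failure probability at most $p$. Given the training set, glue these three couplings along their common marginals. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
In both examples, $z=0$, the nuisance $\xi$ is uniform on $\{\pm1\}$, there is no $\theta$, and $b(0)=0$.

(a) Take $m=1$, $\ell(h)=1+\cos h$ and $B(0)=\epsilon$. Then $F=1+\cos b\cos B$, so $b(t)=0$ for all $t$. While $0\le B(t)\le1$, we have $B(t+1)=B(t)+\eta\sin B(t)\ge(1+\eta/2)B(t)$. This proves (a).

(b) We build a stable path for the bias along which the \emph{average} Hessian has a negative eigenvalue. The slowly moving weights $B$ feel only this average.

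\emph{The example.} Let $O_s$ be the rotation of $\R^2$ by the angle $s$, and put
\[
M(s)=O_s\begin{bmatrix}1-4\cos2s&-1\\-1&1+4\cos2s\end{bmatrix}O_s^\top .
\]
The average of $M$ over a period is $\mathrm{diag}(-1,3)$. In the variable $\bar q=O_s^\top q$, the equation $q'=-M(s)q$ becomes
\[
\bar q'=-\begin{bmatrix}1-4\cos2s&-2\\0&1+4\cos2s\end{bmatrix}\bar q .
\]
This system is triangular and both diagonal entries have average $1$, so it is exponentially stable. Let $\Psi(s',s)$ be the transition matrix of $q'=-Mq$. Then $Y(s)=\int_s^\infty\Psi(s',s)^\top\Psi(s',s)\,ds'$ is smooth, periodic and positive definite, and $Y'-MY-YM=-I$.

Take $m=3$, $\gamma=(\kappa T)^{-1/4}$ and $B(0)=(\epsilon,0,0)^\top$. Writing $h=\gamma\,(q,s)$ with $q\in\R^2$, define
\[
\ell(h)=\psi_1(\gamma^3s)+\tfrac12\gamma^3\psi_2(q)\,q^\top M(s)q .
\]
Here $\psi_2$ is a smooth compactly supported function equal to $1$ on the unit disc. The function $\psi_1$ is smooth with bounded derivatives, has slope $-1$ on $[-3,3]$, and is bounded below by a constant large enough to make $\ell\ge0$. Then $K$, $\beta$ and $E$ are bounded by absolute constants.

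Fix a small absolute constant $\mu$. Below, the constants in $O(\cdot)$ do not depend on $\mu$. Put $\iota=\eta\kappa\gamma$. For large $\kappa$ we have $\iota\le\mu$ and $1/\kappa\le\mu$. We may assume that $\|B(t)\|\le\mu\gamma/\beta$ for all $t\le n$, since otherwise the claim holds. As $P=9$, Markov's inequality gives $\max_t\|\zeta_t\|\le30\sqrt n$ with probability at least $0.99$. On this event, $\tau\le c\epsilon/n^2$ implies that each perturbation of $b/\gamma$ has norm at most $\iota\mu$, and each perturbation of $B$ has norm at most $\eta\gamma\mu\epsilon$.

\emph{The bias.} Write $b=\gamma(q,s)$, and let a superscript $+$ denote the next iterate. While $\|q\|\le1$ and $|\gamma^3s|\le3$, Lemma~\ref{lem:calc}(iii) gives
\[
q^+=q-\iota M(s)q+O(\iota\mu),\qquad s^+=s+\iota\,\big(1+O(\|q\|^2+\mu)\big).
\]
While also $\|q\|^2\le\mu$, the function $V=q^\top Y(s)q$ therefore satisfies $V^+\le(1-c\iota)V+O(\iota\mu^2)$. By induction, $\|q\|=O(\mu)$ and $0\le\gamma^3s\le2\gamma^3\iota n=2$ for all $t\le n$.

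\emph{The weights.} Let $M_0(s)$ be $M(s)$ with a zero third row and column appended. Its average is $\bar M=\mathrm{diag}(-1,3,0)$. Along the path, $H=\gamma(M_0(s)+O(\mu))$. Hence
\[
B^+=B-\eta\gamma M_0(s)B+\eta\gamma\,O\big(\mu(\|B\|+\epsilon)\big).
\]
The matrix $G(s)=\int_0^s(M_0-\bar M)$ is periodic. Put $\wh B=(I+G(s)/\kappa)B$. Since $\iota/\kappa=\eta\gamma$, we obtain
\[
\wh B^+=\wh B-\eta\gamma\bar M\wh B+\eta\gamma\,O\big(\mu(\|\wh B\|+\epsilon)\big).
\]
For small $\mu$, this recursion preserves the inequality $\wh B_1\ge\max\{\epsilon,\|(\wh B_2,\wh B_3)\|\}$, which holds at $t=0$. It also gives $\wh B_1^+\ge(1+\eta\gamma/2)\wh B_1$. Thus $\|B(n)\|\ge\frac12\epsilon\exp(\gamma T/4)$. Since $\gamma T=(T^3/\kappa)^{1/4}$, this proves (b).
\end{proof}

\end{document}
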